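# A short convergence proof for two inertial projection methods for quasimonotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Wang proved a weak and a strong convergence theorem for two inertial half-space projection methods in a real Hilbert space. We give a short, self-contained proof of both. As in their work, the operator is quasimonotone and Lipschitz continuous, its graph is sequentially weak–strong closed at zero, and the dual problem is solvable. Their assumption that the operator has no feasible zero is relaxed to the requirement that every feasible zero solve the dual problem. The weak convergence proof adds up two elementary relations and needs no energy function. It applies to any inertial parameters in $[0,\theta]$ with $\theta<1/3$, where the original theorem requires a nondecreasing sequence in $[0,1/4]$. Strong convergence of the viscosity variant follows, under the original parameter conditions, from one descent inequality.

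**Key Words:** Variational inequality, quasimonotone operator, inertial method, viscosity method, Hilbert space.

**2020 Mathematics Subject Classification:** 65K15, 47H05, 47J25.

## 1 Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP) asks for a point $x\in C$ with

$$\langle Ax,z-x\rangle\ge 0,\quad \forall z\in C. \tag{1.1}$$

We write $S$ for the set of such points.

Korpelevich's extragradient method [4] projects onto $C$ twice per iteration. Censor et al. [3] replaced one of these projections by a projection onto a half-space. Thong et al. [14] used a different half-space for pseudomonotone problems, and Li and Wang [5] added inertia to that method. Their iteration is

$$\begin{cases} w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ T_n=\{w\in H:\langle w_n-y_n-\lambda_n(Aw_n-Ay_n),\,w-y_n\rangle\le0\},\\ x_{n+1}=P_{T_n}(w_n),\end{cases} \tag{1.2}$$

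with an adaptive step size $\lambda_n$. For quasimonotone $A$, and under the hypotheses recalled in Section 3, they proved that (1.2) converges weakly [5, Theorem 3.4]. They also proved that a variant with a viscosity step in the sense of Moudafi [10] converges strongly [5, Theorem 3.8].

The known arguments have three main parts. The first controls the inertia, following Alvarez and Attouch [1]. One shows that an energy decreases, which uses the monotonicity of $\{\theta_n\}$. One then bounds the energy from below and applies a further lemma on second-order recursions [7]. The streamlined treatment of Maulén et al. [9, Theorem 4] has the same three stages.

The second part identifies the weak cluster points by perturbing a test point, as in Vuong [15] and Liu and Yang [6]. For quasimonotone operators this is done through nested case distinctions, both in [5, Lemmas 3.3 and 3.7] and in the recent paper [11, Lemma 4.3]. The third part obtains strong convergence from a subsequence lemma of Maingé [8] or of Saejung and Yotkaew [12].

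**Our contributions:**

- We control the inertia by summing two relations for $\langle x_n-x_{n-1},x_n-p\rangle$, where $p$ is a dual solution (Lemma 3.2). This one summation replaces all three stages above and requires only $0\le\theta_n\le\theta<1/3$. The threshold $1/3$ and the use of positive parts go back to [1]. We have not seen the summation carried out in this way before.
- We prove one cluster point lemma for both methods (Lemma 3.3). The direction of the perturbation is that of [6, 15]. Keeping its coefficient fixed while $n\to\infty$ removes the nested cases and the extraction of further subsequences. The preparatory half-space estimate is of the type used by Solodov and Svaiter [13].
- We derive strong convergence directly from one descent inequality (Theorem 3.5). The last step adapts the "last index" idea of [8], but no lemma from [8] or [12] is needed.

Section 2 collects the elementary facts we use, and Section 3 contains the proofs. The iterations are those of [5], where numerical experiments can be found.

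## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and put $t^+=\max\{t,0\}$. Besides the two lemmas below, we use only the contraction principle and basic properties of weak convergence in $H$ (see [2]).

**Definition 2.1.** An operator $A:H\to H$ is called

(i) *$L$-Lipschitz continuous*, where $L>0$, if $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$;

(ii) *quasimonotone* if, for all $x,y\in H$, $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$;

(iii) *pseudomonotone* if the same conclusion follows already from $\langle Ax,y-x\rangle\ge0$.

The solution set of the dual problem is

$$S_D=\{p\in C:\langle Az,z-p\rangle\ge0\ \text{ for all } z\in C\}.$$

It is closed and convex. For continuous $A$ we have $S_D\subset S$: replace $z$ by $p+t(z-p)$, divide by $t$ and let $t\downarrow0$.

**Lemma 2.2.** *Let $K\subset H$ be nonempty, closed and convex, and let $u=P_K(w)$ be the point of $K$ nearest to $w$. For every $z\in K$,*

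$$\langle w-u,z-u\rangle\le0\qquad\text{and}\qquad\|u-z\|^2\le\|w-z\|^2-\|w-u\|^2.$$

*Proof.* On $[0,1]$, the function $t\mapsto\|w-u-t(z-u)\|^2$ is smallest at $0$. This gives the first inequality, and the second follows by expanding $\|(w-u)-(z-u)\|^2$. □

**Lemma 2.3.** *If $t_n,b_n\ge0$, $t_{n+1}\le t_n+b_n$ and $\sum b_n<\infty$, then $\{t_n\}$ converges.*

*Proof.* The sequence $t_n-\sum_{k<n}b_k$ is nonincreasing and bounded below. □

## 3 Convergence analysis

### 3.1 The inertial projection algorithm

The first four conditions are those of [5].

**Condition 1** $C\subset H$ is nonempty, closed and convex.

**Condition 2** $A:H\to H$ is quasimonotone and $L$-Lipschitz continuous.

**Condition 3** Whenever $z_n\rightharpoonup v$ in $H$ and $\liminf_{n\to\infty}\|Az_n\|=0$, we have $Av=0$.

**Condition 4** $S_D\ne\emptyset$.

Both theorems of [5] also assume that $Ax\ne0$ for all $x\in C$. We need only the following consequence of that assumption.

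**Condition Z** If $v\in C$ and $Av=0$, then $v\in S_D$.

Condition Z also holds for every pseudomonotone operator. It says that the exceptional set of zeros considered in [6] is empty.

Fix $\mu\in(0,1)$ and $\lambda_1>0$, numbers $a_n\ge0$ with $\sum a_n<\infty$, and numbers $q_n\ge1$ with $q_n\to1$. Given a point $w_n\in H$, both algorithms compute

$$\begin{aligned} y_n&=P_C(w_n-\lambda_nAw_n), & d_n&=w_n-y_n-\lambda_n(Aw_n-Ay_n),\\ T_n&=\{w\in H:\langle d_n,w-y_n\rangle\le0\}, & u_n&=P_{T_n}(w_n),\end{aligned} \tag{3.1}$$

and

$$\lambda_{n+1}=\begin{cases}\min\Big\{\dfrac{\mu q_n\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\ \lambda_n+a_n\Big\},&\text{if } Aw_n\ne Ay_n,\\[2mm] \lambda_n+a_n,&\text{otherwise.}\end{cases} \tag{3.2}$$

The set $T_n$ is closed and convex and contains $y_n$, so these formulas always make sense. We can therefore omit the stopping test of [5]. Every infinite sequence generated there is also generated here.

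**Algorithm 1** (Inertial projection algorithm)

1. Choose $x_0,x_1\in H$, a number $\theta\in[0,1/3)$ and any sequence $\{\theta_n\}\subset[0,\theta]$.
2. For $n\ge1$, put $w_n=x_n+\theta_n(x_n-x_{n-1})$, apply (3.1)–(3.2), and set $x_{n+1}=u_n$.

The choice $0\le\theta_n\le\theta_{n+1}\le1/4$ of [5] is a special case. Lemmas 3.1 and 3.3 concern only (3.1)–(3.2), so they will serve for both algorithms.

**Lemma 3.1.** *Let Conditions 1 and 2 hold, and apply (3.1)–(3.2) to any sequence $\{w_n\}\subset H$. Then:*

(i) *$\{\lambda_n\}$ has a positive limit;*

(ii) *$\langle d_n,z-y_n\rangle\le\lambda_n\langle Ay_n,z-y_n\rangle$ for all $z\in C$, and hence $S_D\subset T_n$;*

(iii) *there is $c>0$ such that $\|d_n\|\le2\|w_n-y_n\|\le c\|w_n-u_n\|$ for all large $n$.*

*Proof.* (i) By (3.2), $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+a_n$. Thus $\lambda_n\ge\min\{\mu/L,\lambda_1\}$, and Lemma 2.3 applies.

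(ii) The inequality is Lemma 2.2 for $y_n=P_C(w_n-\lambda_nAw_n)$. Since $y_n\in C$, its right side is nonpositive when $z\in S_D$.

(iii) Fix $\kappa\in(\mu,1)$. By (i), $\mu q_n\lambda_n/\lambda_{n+1}\to\mu$, so (3.2) gives $\lambda_n\|Aw_n-Ay_n\|\le\kappa\|w_n-y_n\|$ for large $n$. For such $n$ we have $\|d_n\|\le2\|w_n-y_n\|$ and, because $u_n\in T_n$,

$$(1-\kappa)\|w_n-y_n\|^2\le\langle d_n,w_n-y_n\rangle\le\langle d_n,w_n-u_n\rangle\le2\|w_n-y_n\|\,\|w_n-u_n\|.$$

Take $c=4/(1-\kappa)$. □

**Lemma 3.2.** *Let Conditions 1 and 2 hold, let $\{x_n\}$ be generated by Algorithm 1, and let $p\in S_D$. Then $\sum\|x_n-x_{n-1}\|^2<\infty$ and $\{\|x_n-p\|\}$ converges.*

*Proof.* Put $e_n=x_n-x_{n-1}$ and $s_n=\langle e_n,x_n-p\rangle$. Expanding $\|(x_n-p)-e_n\|^2$ gives

$$\|x_n-p\|^2-\|x_{n-1}-p\|^2+\|e_n\|^2=2s_n. \tag{3.3}$$

Since $p\in T_n$ and $x_{n+1}-w_n=e_{n+1}-\theta_ne_n$, Lemma 2.2 gives $\langle e_{n+1}-\theta_ne_n,x_{n+1}-p\rangle\le0$. That is, $s_{n+1}\le\theta_n(s_n+\langle e_n,e_{n+1}\rangle)$, and so

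$$s_{n+1}^+\le\theta\Big(s_n^++\tfrac12\|e_n\|^2+\tfrac12\|e_{n+1}\|^2\Big). \tag{3.4}$$

Let $\sigma_N=\sum_{n=1}^Ns_n^+$ and $E_N=\sum_{n=1}^N\|e_n\|^2$. Summing (3.3) over $n\le N$ and (3.4) over $n\le N-1$, we obtain

$$E_N\le\|x_0-p\|^2+2\sigma_N,\qquad \sigma_N\le s_1^++\theta(\sigma_N+E_N).$$

Hence $(1-3\theta)\sigma_N\le s_1^++\theta\|x_0-p\|^2$. So $\{\sigma_N\}$ is bounded, and then so is $\{E_N\}$. Finally, (3.3) gives $\|x_n-p\|^2\le\|x_{n-1}-p\|^2+2s_n^+$, and Lemma 2.3 applies. □

**Lemma 3.3.** *Let Conditions 1–3 and Z hold, and apply (3.1)–(3.2) to any sequence $\{w_n\}\subset H$. If $w_n\rightharpoonup v$ and $w_n-u_n\to0$ along a subsequence, then $v\in S_D$.*

*Proof.* All indices $n$ below belong to this subsequence. By Lemma 3.1(iii), $d_n\to0$ and $y_n\rightharpoonup v$, so $v\in C$. In view of Condition Z we may assume $Av\ne0$. Then $\liminf\|Ay_n\|>0$ by Condition 3.

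Fix $z\in C$, and let $M$ be a common bound for $\|z-y_n\|$ and $\|Ay_n\|$. Fix $t>0$ and put $z_n=z+tAy_n$. By Lemma 3.1(i) and (ii),

$$\langle Ay_n,z_n-y_n\rangle\ge\lambda_n^{-1}\langle d_n,z-y_n\rangle+t\|Ay_n\|^2>0$$

for large $n$, since the first term of the sum tends to $0$. Quasimonotonicity and the bound $\|Az_n-Az\|\le tLM$ now give

$$0\le\langle Az_n,z_n-y_n\rangle\le\langle Az,z-y_n\rangle+tLM^2+tM(\|Az\|+tLM).$$

Letting $n\to\infty$ and then $t\downarrow0$, we get $\langle Az,z-v\rangle\ge0$. □

**Theorem 3.4.** *Let Conditions 1–4 hold, and suppose that $A$ has no zero in $C$ or, more generally, that Condition Z holds. Then every sequence $\{x_n\}$ generated by Algorithm 1 converges weakly to a point of $S_D\subset S$.*

*Proof.* By Lemma 3.2, $\{x_n\}$ is bounded and $x_n-x_{n-1}\to0$. Hence $w_n-x_n\to0$ and $w_n-u_n=w_n-x_{n+1}\to0$. By Lemma 3.3, all weak cluster points of $\{x_n\}$ lie in $S_D$.

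We finish with Opial's classical argument (see [2]). If $p$ and $p'$ are weak cluster points, then

$$2\langle x_n,p'-p\rangle=\|x_n-p\|^2-\|x_n-p'\|^2+\|p'\|^2-\|p\|^2$$

converges by Lemma 3.2. Therefore $\langle p,p'-p\rangle=\langle p',p'-p\rangle$, that is, $p=p'$. A bounded sequence with only one weak cluster point converges weakly to it. □

### 3.2 The viscosity-type inertial projection algorithm

The two additional conditions are again those of [5].

**Condition 5** $\alpha_n\in(0,1)$ and $\xi_n>0$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\xi_n/\alpha_n\to0$.

**Condition 6** $f:H\to H$ is a contraction with constant $\beta\in[0,1)$.

**Algorithm 2** (Viscosity-type inertial projection algorithm)

1. Choose $x_0,x_1\in H$.
2. For $n\ge1$, choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\xi_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.
3. Apply (3.1)–(3.2), and set $x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)u_n$.

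Every $\theta_n$ permitted by the rule [5, (3.27)] is admissible in Step 2.

**Theorem 3.5.** *Let Conditions 1–6 hold, and suppose that $A$ has no zero in $C$ or, more generally, that Condition Z holds. Then every sequence $\{x_n\}$ generated by Algorithm 2 converges strongly to the unique point $p\in S_D$ with $p=P_{S_D}(f(p))$.*

*Proof.* The map $P_{S_D}\circ f$ is a contraction, so $p$ exists and is unique. Since $p\in T_n$, Lemma 2.2 gives

$$\|u_n-p\|^2\le\|w_n-p\|^2-\|w_n-u_n\|^2. \tag{3.5}$$

In particular, $\|u_n-p\|\le\|x_n-p\|+\xi_n$. With $K=\|f(p)-p\|+\sup_n\xi_n/\alpha_n$, it follows that

$$\|x_{n+1}-p\|\le\big(1-(1-\beta)\alpha_n\big)\|x_n-p\|+\alpha_nK\le\max\Big\{\|x_n-p\|,\frac K{1-\beta}\Big\}.$$

Thus $\{x_n\}$, $\{w_n\}$, $\{u_n\}$ and $\{f(x_n)\}$ are bounded.

Put $r_n=\|x_n-p\|^2$, and note that $\|w_n-p\|^2=r_n+o(\alpha_n)$. Squaring $x_{n+1}-p=(u_n-p)+\alpha_n(f(x_n)-u_n)$ and using (3.5), we obtain

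$$r_{n+1}-r_n\le-\|w_n-u_n\|^2+2\alpha_n\langle f(x_n)-u_n,u_n-p\rangle+o(\alpha_n). \tag{3.6}$$

Fix $\varepsilon>0$ and let

$$J=\{n:r_{n+1}-r_n\ge-2\varepsilon\alpha_n\}.$$

This set is infinite, because $r_n\ge0$ and $\sum\alpha_n=\infty$. Along $J$, (3.6) forces $w_n-u_n\to0$, and hence $u_n-x_n\to0$ and $x_{n+1}-x_n\to0$. By Lemma 3.3, every weak cluster point $v$ of $\{x_n\}_{n\in J}$ lies in $S_D$, so $\langle f(p)-p,v-p\rangle\le0$ by Lemma 2.2. Therefore

$$\limsup_{n\in J}\,\langle f(p)-p,x_n-p\rangle\le0.$$

Dividing (3.6) by $2\alpha_n$, we find along $J$ that

$$-\varepsilon\le\langle f(x_n)-x_n,x_n-p\rangle+o(1)\le-(1-\beta)r_n+\langle f(p)-p,x_n-p\rangle+o(1).$$

Consequently,

$$\limsup_{n\in J}r_{n+1}=\limsup_{n\in J}r_n\le\frac{\varepsilon}{1-\beta}.$$

For $n\notin J$ we have $r_{n+1}<r_n$. So for every large $n$ we have $r_{n+1}\le r_{j+1}$, where $j$ is the largest element of $J$ not exceeding $n$. Since $j\to\infty$ as $n\to\infty$, this gives $\limsup_{n\to\infty}r_n\le\varepsilon/(1-\beta)$. As $\varepsilon$ was arbitrary, $x_n\to p$. □
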